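# Monte Carlo tranche pricing in Lévy intensity models: polynomial cost under increasing failure rate, NP-hardness otherwise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cost of pricing a CDO tranche to relative accuracy in intensity models driven by a nondeterministic subordinator, such as the intensity Gamma model. The subordinator, the accrual period and a common recovery rate are fixed. The number $d$ of names, the number $N$ of periods and the nonnegative loadings are arbitrary. If the one-period increment of the common process has increasing failure rate, we construct an unbiased estimator whose standard deviation is at most its mean. It takes a number of real operations polynomial in $d$ and $N$, however small the expected loss is. In every other case, there is $\varepsilon>0$ such that approximating the expected loss of a non-equity tranche within the factor $e^{\varepsilon(d+N)}$ is NP-hard. For the gamma process, the boundary lies at one-period shape parameter one. The estimator extends to all portfolios whose conditional default probabilities are nondecreasing concave functions of independent exponential variables. It also extends to arbitrary exposures, at a cost which is then polynomial as well in the reciprocal of the smallest single-name default probability.

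*Keywords:* annealed importance sampling, bounded relative error, CDO tranche, Esscher transform, gamma process, increasing failure rate, NP-hardness, subordinator.

*2020 Mathematics Subject Classification:* 65C05, 60G51, 91G40, 68Q17.

## 1 Introduction

A senior tranche of a credit portfolio loses money only when many names default together. Its expected loss is therefore small, and plain Monte Carlo simulation needs a number of replications inversely proportional to the probability of a loss. Variance reduction aims to remove this dependence on rarity, and to do so when the randomness has many sources.

Kawai [14] developed an adaptive combination of the Esscher transform and control variates for Lévy processes, and applied it to tranches in the intensity Gamma model of Joshi and Stacey [12]. In those experiments all names share one flat spread curve, and only the terminal value of the common gamma process is tilted. Once each name has its own curve, every increment of the common process becomes a separate factor. One would like to know whether some estimator still has a cost which is independent of the rarity and polynomial in the numbers of names and factors.

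In this paper, we answer this question for every subordinator. The answer depends only on whether the common increment over one period has increasing failure rate (IFR).

(i) If it does, there is an unbiased estimator with relative error at most one and polynomial cost, uniformly over all loadings.

(ii) If it does not, even an exponentially rough approximation is NP-hard, whatever method is used.

The gamma process is singled out in [14] by its scaling property. It turns out to be special for a second reason. It falls under (i) when its one-period shape parameter is at least one, whereas compound Poisson, inverse Gaussian and tempered stable subordinators always fall under (ii).

Importance sampling for credit portfolios has a large literature. Glasserman and Li [11] introduced the conditional Esscher transform of the loss, and used the resulting tail bound to shift the factors. They treated a mixed Poisson model with gamma factors in [10]; there a name may default repeatedly, which makes the generating function explicit. Multifactor Gaussian copulas are studied in Glasserman, Kang and Shahabuddin [9], intensity models in Bassamboo and Jain [3] and Deng, Giesecke and Lai [5], and general factor distributions in Deo and Murthy [6]. The guarantees in this line of work are asymptotic and do not bound the cost as the number of factors grows. Kang and Lee [13] showed that finding the shift directions for a Gaussian copula scheme is NP-hard, which concerns that scheme rather than the pricing problem. We know of no earlier polynomial bound, or classification, for the models considered here.

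The proof of (i) rests on two facts. Under IFR, the tail bound of [11] is log-concave in suitable coordinates. It is also within a factor $4d$ of the true conditional probability. We can then use the sampling theory which began with Dyer, Frieze and Kannan [7] and Applegate and Kannan [1], in the unbiased form of Neal's annealed importance sampling [17]. The link between IFR and log-concavity is classical; see Savits [20]. The nearest precedent for (ii) is the work of Sontag and Roy [21] on topic models. There, posterior sampling is easy when the Dirichlet parameter is at least one and NP-hard when it is very small.

Section 2 describes the model and the tools. Section 3 states the main results and analyzes the Esscher transform of the loss. Section 4 constructs the estimator, Section 5 applies the results to particular models and products, and Section 6 discusses their limits. Appendix A contains the proofs of the positive results, and Appendix B the proof of hardness.

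## 2 Preliminaries

Inequalities between vectors are componentwise, and $\mathbf 1:=(1,\dots,1)$. Throughout, $U=(U_1,\dots,U_N)$ is a vector of independent exponential variables with unit mean. A change of variables gives, for measurable $F\ge0$,
$$\mathbb E[F(U+\mathbf 1/N)]\le e\,\mathbb E[F(U)].\tag{2.1}$$

We call $Y$ a *unit-error estimator* of $C\ge0$ if $\mathbb E[Y]=C$ and $\mathrm{Var}(Y)\le C^2$. The average of $n$ independent copies then has relative root mean square error at most $n^{-1/2}$. By Minkowski's inequality, nonnegative linear combinations of unit-error estimators are again unit-error estimators.

The *cost* of an estimator is counted in the real-number model customary in simulation. One unit is charged for an arithmetic operation, a comparison, an exponential or logarithm, a uniform variate, or one value of a function specifying the model or payoff. NP-hardness has its usual meaning. To approximate $C$ *within the factor* $\Gamma$ is to output a number in $[C/\Gamma,\Gamma C]$.

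We will use the following two results.

**Theorem 2.1.** (Applegate and Kannan [1]; Lovász and Simonovits [16]) *Let $\nu$ be a finite measure with log-concave density on a convex body of diameter $D$. If the body is partitioned into measurable sets $E_1,E_2,E_3$, and the distance between $E_1$ and $E_2$ is at least $t$, then $\nu(E_3)\ge(t/D)\min\{\nu(E_1),\nu(E_2)\}$.*

**Theorem 2.2.** (Lawler and Sokal [15]) *Let $P$ be a Markov kernel which is reversible for a probability measure $\nu$ and stays in place with probability at least $1/2$. Suppose that $\int_EP(u,E^c)\,\nu(du)\ge\Phi\,\nu(E)$ whenever $\nu(E)\le1/2$. Then*
$$\|P^\tau f-\nu(f)\|_{L^2(\nu)}\le e^{-\tau\Phi^2/8}\|f\|_{L^2(\nu)},\qquad \tau\in\mathbb N.$$

### 2.1 Lévy intensity models

Fix a subordinator $\{X_t:t\ge0\}$ which is not a deterministic drift, a dependence parameter $\rho\in(0,1]$ and an accrual period $\Delta>0$. Put $t_n:=n\Delta$. With independent copies $Y^1,\dots,Y^d$ of $X$, set
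$$Z^k_t:=X_{\rho t}+Y^k_{(1-\rho)t}.$$
A portfolio is a $d\times N$ matrix of loadings $c_{k,l}\ge0$. As in Section 5.2 of [14], name $k$ is in default at $t_n$ if $\sum_{l\le n}c_{k,l}(Z^k_{t_l}-Z^k_{t_{l-1}})$ exceeds its own independent unit exponential threshold.

The common increments $\xi_l:=X_{\rho t_l}-X_{\rho t_{l-1}}$ are iid, and we denote their law by $\mu$. Put $\phi(c):=-\ln\mathbb E[e^{-cX_{(1-\rho)\Delta}}]$. Given the common increments, the defaults at $t_n$ are independent with probabilities
$$1-\exp\Big[-\sum_{l\le n}\big(\phi(c_{k,l})+c_{k,l}\xi_l\big)\Big].\tag{2.2}$$

Fix also an interest rate $r\ge0$, a rational recovery rate $R\in[0,1)$, and rational tranche points $0<A<B$ with $A<1-R$. Let $S_n$ be the number of names in default at $t_n$. We are interested in
$$C:=\sum_{n=1}^Ne^{-rt_n}\,\mathbb E[L_n(A,B)],\qquad L_n(A,B):=\Big(\frac{(1-R)S_n}{d}\wedge B-A\Big)_+,$$
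which is the quantity $C_1$ of [14].

### 2.2 Increasing failure rate and concave portfolios

For a law $\mu$ on $[0,\infty)$, define the cumulative hazard
$$H(x):=-\ln\mu([x,\infty)),\qquad x\ge0.$$
It is nondecreasing and left-continuous, and $H(0)=0$. The law is *IFR* if $H$ is convex; see Barlow and Proschan [2].

Put $\psi(u):=\sup\{x\ge0:H(x)\le u\}$, which is a quantile function on the exponential scale. Then $\psi(u)\ge x$ if and only if $H(x)\le u$. Hence $\psi(U_1)$ has law $\mu$, and $\psi$ is concave when $\mu$ is IFR. The functions $\psi$ and $\phi$ are the ones which specify the intensity model in our cost count.

A *concave portfolio* is given by nondecreasing concave functions $p_1,\dots,p_d:(0,\infty)^N\to[0,1]$. Given $U=u$, its default indicators $D_1,\dots,D_d$ are independent, with means $p_k(u)$.

If $\mu$ is IFR, the substitution $\xi_l=\psi(U_l)$ in (2.2) yields a concave portfolio at each date, since $y\mapsto1-e^{-y}$ is increasing and concave.

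Concavity along rays and nonnegativity imply
$$p_k(tu)\le t\,p_k(u),\qquad t\ge1.\tag{2.3}$$
Together with monotonicity, this shows that $p_k$ is either identically zero or everywhere positive. Names of the first kind are recognized from $p_k(\mathbf 1)$ and never default. We discard them in the proofs of the positive results.

## 3 Main framework

### 3.1 The dichotomy

Our main result is the following.

**Theorem 3.1.** *Consider the model of Section 2.1.*

*(i) If $\mu$ is IFR, then $C$ has a unit-error estimator whose cost is bounded by a polynomial in $d$ and $N$. The polynomial depends neither on the loadings nor on the other parameters.*

*(ii) If $\mu$ is not IFR, then there exist $\varepsilon>0$ and $c\in\mathbb N$, depending on the fixed parameters, such that approximating $C$ within the factor $e^{\varepsilon(d+N)}$ is NP-hard. This holds even when every loading is $0$ or $c$.*

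In case (ii), a randomized polynomial-time Turing machine achieving that factor with probability $2/3$ would imply $\mathrm{NP}=\mathrm{RP}$.

Part (i) is a special case of the next result. Indeed, apply Theorem 3.2 (i) with $s=1$ at each date, and add the discounted estimators.

**Theorem 3.2.** *Consider a concave portfolio.*

*(i) Divide the names into $s\ge1$ groups with default counts $S^1,\dots,S^s$, and let $f\ge0$ be nondecreasing. Then $\mathbb E[f(S^1,\dots,S^s)]$ has a unit-error estimator whose cost is polynomial in $N$ and $(d+1)^s$.*

*(ii) Let $w_1,\dots,w_d>0$ and $x\in\mathbb R$, and suppose that $p:=\min_k\mathbb P(D_k=1)$ is positive and known. Then $\mathbb P(\sum_kw_kD_k\ge x)$ has a unit-error estimator whose cost is polynomial in $d$, $N$ and $1/p$.*

*Both polynomials have absolute coefficients.*

In (ii), any positive lower bound may be used in place of $p$. The number $p$ refers to a single name, while the probability being estimated may be as small as $p^d$. Theorem 3.2 is proved in Appendix A, and Theorem 3.1 (ii) in Appendix B.

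### 3.2 The Esscher transform of the loss

First freeze the factors. Let $D_1,\dots,D_d$ be independent Bernoulli variables with means $p_k\ge p_0>0$. Put $L:=\sum_kw_kD_k$ with $w_k>0$, and let $0<x\le\sum_kw_k$. For $\theta\ge0$, define
$$G_\theta:=\mathbb E\big[e^{\theta(L-x)}\big]=e^{-\theta x}\prod_{k=1}^d\big(1+(e^{\theta w_k}-1)p_k\big).\tag{3.1}$$
Under the Esscher transform $d\mathbb Q_\theta/d\mathbb P=e^{\theta(L-x)}/G_\theta$, the $D_k$ remain independent. Their means $q_k$ satisfy
$$q_k=\frac{p_ke^{\theta w_k}}{1-p_k+p_ke^{\theta w_k}},\qquad 1-q_k\le\frac{e^{-\theta w_k}}{p_0}.\tag{3.2}$$
Moreover,
$$\mathbb P(L\ge x)=G_\theta\,\mathbb E_{\mathbb Q_\theta}\big[e^{-\theta(L-x)};\,L\ge x\big]\le G_\theta.\tag{3.3}$$
We need a converse to (3.3) which does not deteriorate with the rarity of the event. Define the finite set
$$\Theta:=\Big\{\frac{j}{d\,w_k}:\ 1\le k\le d,\ \ j=0,1,\dots,d\,\lceil\ln(4d/p_0)\rceil\Big\}.$$

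**Lemma 3.3.** *(i) If every $w_k$ equals $1$ and $x$ is an integer, then $\inf_{\theta\ge0}G_\theta\le4d\,\mathbb P(L\ge x)$.*

*(ii) In general, $\min_{\theta\in\Theta}G_\theta\le(6d/p_0)\,\mathbb P(L\ge x)$.*

*Proof.* See Appendix A. $\square$

Now let $p_k=p_k(u)$ come from a concave portfolio. Each factor of the product in (3.1) is positive and concave in $u$. Hence $G_\theta(u)$ is log-concave, and so is its infimum over any set of $\theta$. By Lemma 3.3 (i), *the conditional tail of the default count is within a factor $4d$ of a log-concave function.*

The same concavity gives a bound which does not involve the number of factors at all.

**Proposition 3.4.** *Let $S$ be the default count of a concave portfolio, and let $m\ge1$ be an integer with $\mathbb P(S\ge m)>0$. Then there exists $\theta\ge0$ such that*
$$\mathbb P(S\ge m)\le\mathbb E\big[e^{\theta(S-m)}\big]\le32\,d^3\,\mathbb P(S\ge m).$$
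*Consequently, importance sampling with density proportional to $e^{\theta S}$ estimates $\mathbb P(S\ge m)$ with second moment at most $32\,d^3\,\mathbb P(S\ge m)^2$.*

*Proof.* See Appendix A. $\square$

Thus a single Esscher parameter suffices for any number of factors, provided that it tilts the default count rather than the driving process. Proposition 3.4 is not yet an algorithm, because the tilted factors are dependent and the normalizing constant is unknown. The next section deals with both difficulties.

## 4 Annealed Monte Carlo estimation

We call $g:(0,\infty)^N\to(0,\infty)$ an *envelope with constant* $\kappa\ge1$ if

(E1) $g$ is nondecreasing, and $g(tu)\le t^dg(u)$ for $t\ge1$;

(E2) $g\le G\le\kappa g$ for some log-concave function $G$.

The function $G$ is used only in the analysis. Suppose that for each $u$ we can generate a random variable $\zeta(u)$ with
$$0\le\zeta(u)\le g(u),\qquad\mathbb E[\zeta(u)]=\pi(u).$$
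We will estimate $\mathbb E[\pi(U)]$. Put $\tilde g(u):=g(u+\mathbf 1/N)$, and set
$$M:=6N+8d^2,\qquad\delta:=\frac1{dN},\qquad\Omega:=d\ln(NM+1),\qquad J:=\lceil\Omega^2\rceil,$$
$$\Phi:=\frac1{240\,\kappa dN^2M},\qquad\tau:=\big\lceil8\Phi^{-2}(3\Omega+\ln J)\big\rceil.$$
For $0\le j\le J$, let $\nu_j$ be the probability measure on the cube $\mathcal C:=[0,M]^N$ with density proportional to
$$f_j(u):=\tilde g(u)^{j/J}e^{-u_1-\dots-u_N}.$$
The measure $\nu_0$ is a product of truncated exponential laws, and is sampled by inversion.

Let $P_j$ be the following Metropolis kernel. With probability $1/2$, stay at $u$. Otherwise, add to $u$ a uniform vector on $[-\delta,\delta]^N$, reflect the result in the faces of $\mathcal C$ to obtain $v\in\mathcal C$, and move to $v$ with probability $1\wedge f_j(v)/f_j(u)$.

Draw $u^0$ from $\nu_0$. For $j=1,\dots,J$, obtain $u^j$ from $u^{j-1}$ by $\tau$ steps of $P_j$. The exponent $j/J$ thus moves on a slow time scale, while the factors equilibrate on a fast one. Finally, draw an independent copy $U'$ of $U$, and put
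$$W:=(1-e^{-M})^N\prod_{j=0}^{J-1}\tilde g(u^j)^{1/J},\qquad Y:=W\,\frac{\zeta(u^J)}{\tilde g(u^J)}+\zeta(U')\,\mathbb 1(U'\notin\mathcal C).\tag{4.1}$$

**Proposition 4.1.** *The estimator (4.1) satisfies*
$$\mathbb E[Y]=\mathbb E[\pi(U)],\qquad\mathbb E[Y^2]\le42\,\mathbb E[g(U)]^2.$$
*It uses at most two draws of $\zeta$, and a number of further operations and evaluations of $g$ which is polynomial in $d$, $N$ and $\kappa$.*

*Proof.* See Appendix A. $\square$

The estimator is exactly unbiased, although the chains are run for a finite time. None of its tuning parameters depends on the size of $g$.

## 5 Illustrations: credit derivatives pricing

### 5.1 Intensity Gamma model

Let $X$ be the gamma process with Lévy measure $ae^{-bz}z^{-1}dz$. Then $\mu$ is the gamma law with shape $\alpha:=a\rho\Delta$, which is IFR if and only if $\alpha\ge1$; see [2].

**Corollary 5.1.** *In the intensity Gamma model, Theorem 3.1 (i) applies if $\alpha\ge1$, and Theorem 3.1 (ii) applies if $\alpha<1$. In the latter case, if beta variates have unit cost, $C$ still has a unit-error estimator whose cost is at most a polynomial in $d$ and $N$ times*
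$$\big(\alpha^{-1}(d+1)^{1-\alpha}\big)^{2N},$$
*uniformly over the loadings.*

*Proof.* See Appendix A. $\square$

Below the threshold, the obstacle is therefore the number of factors, and rarity alone causes no difficulty. The values $a=2$, $\Delta=0.25$ and $\rho\le0.5$ appearing in [14] give $\alpha<1$. This does not conflict with the experiments there, because flat curves leave only one common factor at each date.

### 5.2 Other subordinators

If $X$ is a compound Poisson process, with or without drift, then $\mu$ has an atom at the left end of its support. The function $H$ jumps upward there and is not convex.

Next, let $X$ have Lévy measure $ae^{-bz}z^{-1-\beta}dz$, with $0<\beta<1$ and $b\ge0$. This covers the stable, tempered stable and inverse Gaussian subordinators. By Theorem 25.3 of Sato [19], $\mathbb E[e^{\lambda\xi_1}]$ is finite exactly when $\lambda\le b$. If $H$ were convex, $H(x)/x$ would increase to a limit in $(0,\infty]$, and that limit would have to be $b$. Then $b>0$ and $H(x)\le bx$, which gives $\mathbb E[e^{b\xi_1}]=\infty$, a contradiction.

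All these models fall under Theorem 3.1 (ii), for every $\rho\in(0,1]$ and $\Delta>0$.

### 5.3 Sectors, further products and unequal recoveries

*Sector models.* The factors need not be periods, nor identically distributed. Let $\Lambda_k$ be a nonnegative constant plus a nonnegative linear combination of independent IFR sector variables. Then both $p_k=1-e^{-\Lambda_k}$ and $p_k=1\wedge\Lambda_k$ define concave portfolios. This includes the Bernoulli form of CreditRisk$^+$, with any number of gamma sectors of mean one and variance at most one.

*Protection leg.* Summation by parts writes the protection leg as
$$\sum_{n<N}\big(e^{-rt_n}-e^{-rt_{n+1}}\big)\,\mathbb E[L_n(A,B)]+e^{-rt_N}\,\mathbb E[L_N(A,B)].$$
The coefficients are nonnegative, so Theorem 3.1 (i) holds for this leg as well.

*CDO-squared.* Consider $h$ inner tranches on overlapping pools with a common recovery rate. Membership of the pools divides the names into at most $2^h$ groups, and the outer loss is a nondecreasing function of the group counts. In a concave portfolio, Theorem 3.2 (i) gives polynomial cost for each fixed $h$.

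*Unequal recoveries.* In a concave portfolio, let the losses $w_k$ and the tranche points $A<B$ be positive integers in some currency unit. The expected tranche loss is
$$C':=\sum_{i=1}^{B-A}\mathbb P(L\ge A+i).$$
Divide the indices into blocks $I_j:=\{2^j\le i<2^{j+1},\ i\le B-A\}$. In each nonempty block, choose $i$ uniformly and multiply the estimator of Theorem 3.2 (ii) by $|I_j|$. For $i\in I_j$,
$$|I_j|\,\mathbb P(L\ge A+i)\le2^j\,\mathbb P(L\ge A+2^j)\le C',$$
so each block has second moment at most $2C'^2$. Adding the blocks and averaging gives a unit-error estimator of $C'$ at a cost polynomial in $d$, $N$, $1/p$ and $\ln B$.

## 6 Concluding remarks

For a fixed accrual period, the worst-case cost of tranche pricing in Lévy intensity models is decided by the convexity of one cumulative hazard function. Convexity yields an unbiased estimator with bounded relative error and polynomial cost. Any failure of convexity, however small, can be amplified into NP-hardness.

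The results have three limitations. First, our polynomials have high degree and we have made no numerical experiments, so the procedure of Section 4 should not be taken as a tuned implementation. Second, the hard portfolios are artificial, and a particular calibrated portfolio may well be easy when $\mu$ is not IFR. Third, we do not know whether $1/p$ in Theorem 3.2 (ii) can be replaced by $\ln(1/p)$. For a bounded number of distinct exposures, Theorem 3.2 (i) removes the dependence on $p$ entirely.

## A Proofs

*Proof of Lemma 3.3.* Put $h_\theta:=\mathbb Q_\theta(L\ge x)$. Call $k$ pivotal if $x-w_k\le L-w_kD_k<x$. This event is independent of $D_k$; let $I_k$ be its probability under $\mathbb Q_\theta$. The Efron–Stein inequality (Theorem 3.1 of [4]) bounds the variance of a function of independent variables by the sum of its expected one-coordinate conditional variances. For $\mathbb 1(L\ge x)$, it reads
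$$h_\theta(1-h_\theta)\le\sum_{k=1}^dq_k(1-q_k)I_k.$$
Choose $k$ with $q_k(1-q_k)I_k\ge h_\theta(1-h_\theta)/d$. If $k$ is pivotal and $D_k=1$, then $0\le L-x<w_k$. By (3.3) and (3.2),
$$\frac{\mathbb P(L\ge x)}{G_\theta}\ge q_kI_ke^{-\theta w_k}\ge p_0\,q_k(1-q_k)I_k\ge\frac{p_0}{d}\,h_\theta(1-h_\theta).\tag{A.1}$$

(i) Here $L=x$ on the event just used, so the left side of (A.1) is at least $q_kI_k\ge h_\theta(1-h_\theta)/d$. If $h_0\ge1/2$, take $\theta=0$ and use $G_0=1$. Otherwise, since $h_\theta$ is continuous and tends to $1$, take $\theta$ with $h_\theta=1/2$.

(ii) Put $n_0:=\lceil\ln(4d/p_0)\rceil$, and let $\theta<\theta'$ be consecutive points of $\Theta$. If $\theta w_k\ge n_0$, then $1-q_k(\theta)\le1/(4d)$ by (3.2). If not, then $(\theta'-\theta)w_k\le1/d$, while $dq_k/d\theta=w_kq_k(1-q_k)\le w_k/4$. In both cases $0\le q_k(\theta')-q_k(\theta)\le1/(4d)$. Coupling the Bernoulli variables gives $|h_{\theta'}-h_\theta|\le1/4$.

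At the largest point of $\Theta$, every $q_k$ is at least $1-1/(4d)$, and hence $h_\theta\ge3/4$. If $h_0\ge1/4$, take $\theta=0$. Otherwise, the first $\theta\in\Theta$ with $h_\theta\ge1/4$ has $h_\theta\le1/2$. Then $h_\theta(1-h_\theta)\ge3/16>1/6$, and (A.1) applies. $\square$

*Proof of Proposition 3.4.* In this proof, $\mathbb Q_\theta$ is the tilt of the joint law of $(U,D)$ by $e^{\theta S}$. Under it, $U$ has the log-concave density proportional to
$$e^{-u_1-\dots-u_N}\prod_k\big(1+(e^\theta-1)p_k(u)\big).$$
Given $U=u$, the defaults are independent with the means $q_k(u)$ of (3.2), where $w_k=1$. Since $q_k$ is an increasing concave function of $p_k$, the conditional mean $\bar S_\theta(u):=\sum_kq_k(u)$ is positive and concave.

Put $y:=m-1/2$. The density of $U$ and the function $\bar S_\theta$ are pointwise continuous in $\theta\in[0,\infty]$, and $\bar S_\infty=d>y$. By the lemmas of Scheffé and Fatou, $\mathbb Q_\theta(\bar S_\theta\ge y)$ is upper semicontinuous in $\theta$, $\mathbb Q_\theta(\bar S_\theta>y)$ is lower semicontinuous, and both tend to $1$. Let $\theta$ be the least nonnegative number with $\mathbb Q_\theta(\bar S_\theta\ge y)\ge1/2$.

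A variable in $\{0,\dots,d\}$ with mean at least $y$ is at least $m$ with probability at least $1/(2d)$. If $\theta=0$, this gives $\mathbb P(S\ge m)\ge1/(4d)$, which is enough.

Suppose that $\theta>0$. Lower semicontinuity gives $\mathbb Q_\theta(\bar S_\theta>y)\le1/2$. Marginals of log-concave functions are log-concave (Prékopa [18]), so $t\mapsto\mathbb Q_\theta(\bar S_\theta>t)$ is log-concave. It equals $1$ at $t=0$. Therefore
$$\mathbb Q_\theta(\bar S_\theta>m)\le2^{-m/y}\le2^{-1-1/(2d)},\qquad\mathbb Q_\theta(y\le\bar S_\theta\le m)\ge\frac{1-2^{-1/(2d)}}2\ge\frac1{8d}.$$
On the last event, both $\{S\ge m\}$ and $\{S\le m\}$ have conditional probability at least $1/(2d)$, the latter by Markov's inequality. A sum of independent Bernoulli variables is unimodal, so $m$ is a most likely value within one of these two sets. It follows that
$$\mathbb Q_\theta(S=m)\ge\frac1{8d}\cdot\frac1{2d(d+1)}\ge\frac1{32d^3}.$$
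The claim follows from $\mathbb P(S=m)=\mathbb E[e^{\theta(S-m)}]\,\mathbb Q_\theta(S=m)$. The importance sampling estimator is nonnegative and at most $\mathbb E[e^{\theta(S-m)}]$, which gives the second moment bound. $\square$

*Proof of Proposition 4.1.* The assertion on the cost is clear from the parameters. We prove the rest in four steps.

*Step 1: mixing.* For $u,v\in\mathcal C$, we have $u+\mathbf 1/N\le(1+N\|u-v\|_\infty)(v+\mathbf 1/N)$. By (E1),
$$\tilde g(u)\le(1+N\|u-v\|_\infty)^d\,\tilde g(v).\tag{A.2}$$
Let $\mathsf T$ be the reflected proposal kernel. In each coordinate its density is
$$\frac1{2\delta}\big[\mathbb 1(|u_l-v_l|\le\delta)+\mathbb 1(u_l+v_l\le\delta)+\mathbb 1(2M-u_l-v_l\le\delta)\big].$$
This is symmetric, so $P_j$ is reversible for $\nu_j$. A proposal moves each coordinate by at most $\delta$. By (A.2), it is accepted with probability at least $(1+1/d)^{-d}e^{-N\delta}\ge e^{-2}$. Thus $P_j(u,\cdot)\ge a_0\mathsf T(u,\cdot)$, where $a_0:=1/(2e^2)$.

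If $\|u-v\|_2\le\delta/\sqrt N$, the total variation distance between $\mathsf T(u,\cdot)$ and $\mathsf T(v,\cdot)$ is at most $\|u-v\|_1/(2\delta)\le1/2$. Then, for every measurable $E$,
$$P_j(u,E^c)+P_j(v,E)\ge a_0/2.$$
Let $\nu_j(E)\le1/2$. By the last inequality, the sets
$$E_1:=\{u\in E:P_j(u,E^c)<a_0/4\},\qquad E_2:=\{v\in E^c:P_j(v,E)<a_0/4\}$$
are at distance at least $\delta/\sqrt N$. Let $E_3$ be the rest of $\mathcal C$.

By (E2), there is a log-concave function between $f_j$ and $\kappa f_j$. Apply Theorem 2.1 to it, with $D=M\sqrt N$. With $b_0:=1/(\kappa dN^2M)\le1$, we get
$$\nu_j(E_3)\ge b_0\min\{\nu_j(E_1),\nu_j(E_2)\}\ge b_0\big(\nu_j(E)-\nu_j(E_3)\big),$$
and hence $\nu_j(E_3)\ge b_0\nu_j(E)/2$. The flows from $E$ to $E^c$ and from $E^c$ to $E$ are equal, so
$$\int_EP_j(u,E^c)\,\nu_j(du)\ge\frac{a_0}8\,\nu_j(E_3)\ge\frac{b_0}{32e^2}\,\nu_j(E)\ge\Phi\,\nu_j(E).$$
Theorem 2.2 and the choice of $\tau$ now give, for bounded $F$,
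$$\|P_j^\tau F-\nu_j(F)\|_{L^2(\nu_j)}\le\frac{e^{-3\Omega}}J\,\sup|F|.\tag{A.3}$$

*Step 2: the mean.* Put $z_j:=\int_{\mathcal C}f_j(u)\,du$ and
$$\chi_j:=\frac{d\nu_{j+1}}{d\nu_j}=\frac{z_j}{z_{j+1}}\,\tilde g^{1/J}.$$
Since $z_0=(1-e^{-M})^N$, we have $W=z_J\prod_{j<J}\chi_j(u^j)$. Invariance gives $\nu_j(\chi_jP_{j+1}^\tau F)=\nu_{j+1}(F)$. By induction on $j$,
$$\mathbb E\Big[F(u^j)\prod_{i<j}\chi_i(u^i)\Big]=\nu_j(F).$$
The first term of $Y$ therefore has mean $z_J\nu_J(\pi/\tilde g)=\mathbb E[\pi(U);U\in\mathcal C]$. The second has mean $\mathbb E[\pi(U);U\notin\mathcal C]$.

*Step 3: the weight.* Put $h:=\Omega/J$. By (A.2) and $\nu_j(\chi_j)=1$, we have $e^{-h}\le\chi_j\le e^h$. The variance of $\chi_j$ is thus at most $\sinh^2h$, and $\nu_j(\chi_j^2)\le\cosh^2h\le e^{h^2}$.

For $0\le i<J$, let $m_i$ be the expectation of $\prod_{j<J}\chi_j(u^j)^2$ when $u^0,\dots,u^i$ are drawn independently from $\nu_0,\dots,\nu_i$, and the later points follow the chains. Then $m_0=\mathbb E[W^2]/z_J^2$ and $m_{J-1}\le e^{Jh^2}\le e$.

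Let $F_i(u)\le e^{2h(J-i)}$ be the expectation of $\prod_{j=i}^{J-1}\chi_j(u^j)^2$ for the chains started from $u^i=u$. With independent $u^0,\dots,u^{i-1}$,
$$m_{i-1}-m_i=\mathbb E\Big[\big(P_i^\tau F_i-\nu_i(F_i)\big)(u^{i-1})\prod_{j<i}\chi_j(u^j)^2\Big].$$
The product is at most $e^{2hi}$, and $u^{i-1}$ has law $\nu_{i-1}\le e^h\nu_i$. By (A.3),
$$|m_{i-1}-m_i|\le e^{2\Omega+h}\,e^{-3\Omega}/J\le1/J.$$
Hence $m_0\le e+1<4$.

Put $I:=\mathbb E[g(U)]$. By (2.1), $z_J\le eI$. Since $\zeta\le g\le\tilde g$, the first term of $Y$ has $L^2$ norm at most $2eI$.

*Step 4: outside the cube.* By (E1), $g(\mathbf 1)\le e^NI$, and $g(u)\le\|u\|_\infty^d\,g(\mathbf 1)$ for $u\notin\mathcal C$. Moreover,
$$\mathbb E\big[\|U\|_\infty^{2d};\,U\notin\mathcal C\big]\le Ne^{-M/2}\int_0^\infty t^{2d}e^{-t/2}dt\le2N(4d)^{2d}e^{-M/2}\le e^{-2N},$$
where we used $2N\le e^N$ and $4d\le e^{2d}$. The second term of $Y$ thus has $L^2$ norm at most $I$. We conclude that $\mathbb E[Y^2]\le(2e+1)^2I^2\le42I^2$. $\square$

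*Proof of Theorem 3.2 (i).* Write $S:=(S^1,\dots,S^s)$. For each of the at most $(d+1)^s$ integer vectors $m$ lying between zero and the vector of group sizes, put
$$g_m(u):=\mathbb P(S\ge m\mid U=u),\qquad\zeta_m(u):=\mathbb P(S=m\mid U=u)\le g_m(u).$$
Both are products over the groups. They are computed at polynomial cost by convolving the Bernoulli laws one at a time.

We check that $g_m$ is an envelope. It is positive. As a function of a single $p_k$, the probability of an increasing event is affine with nonnegative coefficients. Hence $g_m$ is nondecreasing. By (2.3), replacing $p_k(u)$ with $p_k(tu)$ multiplies it by at most $t$, and doing so for every $k$ proves (E1).

For (E2), let $G$ be the product of the functions $\inf_{\theta\ge0}G_\theta(u)$ over the groups with $m_j\ge1$, each taken with unit weights and $x=m_j$. This function is log-concave. By (3.3) and Lemma 3.3 (i), (E2) holds with $\kappa=(4d)^s\le(d+1)^{2s}$.

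Let $Y_m$ be independent estimators given by Proposition 4.1. Then $\sum_mf(m)Y_m$ has mean $\mathbb E[f(S)]$. Since $f$ is nonnegative and nondecreasing, $f(m)\,\mathbb P(S\ge m)\le\mathbb E[f(S)]$. The variance is therefore at most
$$42\sum_mf(m)^2\,\mathbb P(S\ge m)^2\le42\,(d+1)^s\,\mathbb E[f(S)]^2.$$
It remains to average $42(d+1)^s$ independent copies. $\square$

*Proof of Theorem 3.2 (ii).* We may assume that $0<x\le\sum_kw_k$. Define $\Theta$ with $p_0:=p/N$, and put $g(u):=\min_{\theta\in\Theta}G_\theta(u)$. By (3.1) and (2.3), each $G_\theta$ satisfies (E1) and is log-concave. Hence $g$ is an envelope with $\kappa=1$.

Given $u$, take the least minimizing $\theta$, draw the defaults with the probabilities (3.2), and set
$$\zeta(u):=g(u)\,e^{-\theta(L-x)}\,\mathbb 1(L\ge x).$$
Then $0\le\zeta(u)\le g(u)$. By (3.3), its mean is $\pi(u)=\mathbb P(L\ge x\mid U=u)$.

By Jensen's inequality and (2.3),
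$$p\le\mathbb E[p_k(U)]\le p_k(\mathbf 1)\le Np_k(\mathbf 1/N)\le Np_k(u+\mathbf 1/N).$$
Thus Lemma 3.3 (ii) applies at every point $u+\mathbf 1/N$. Using monotonicity and (2.1), we get
$$\mathbb E[g(U)]\le\mathbb E[g(U+\mathbf 1/N)]\le\frac{6dN}p\,\mathbb E[\pi(U+\mathbf 1/N)]\le\frac{6edN}p\,\mathbb P(L\ge x).$$
By Proposition 4.1, it suffices to average $\lceil42(6edN/p)^2\rceil$ independent copies of (4.1). $\square$

*Proof of Corollary 5.1.* Only the last assertion needs proof. Write $\xi_l=\beta_lU_l/b$, where the $\beta_l$ are iid beta variables with parameters $(\alpha,1-\alpha)$, independent of $U$. Fix a date $t_n$, and define $g_m$ and $\zeta_m$ as in the proof of Theorem 3.2 (i), with $s=1$ and $\xi=u/b$ in (2.2).

We use the envelope $g_m$ with the random variable $\zeta_m(\beta u)\le g_m(\beta u)\le g_m(u)$, where $\beta u$ is the componentwise product. Proposition 4.1 gives an unbiased estimator of $\mathbb P(S_n=m)$ with second moment at most $42\,\mathbb E[g_m(U)]^2$. By (E1),
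$$\mathbb P(S_n\ge m)=\mathbb E[g_m(\beta U)]\ge e^{-1}\,\mathbb P\Big(\beta_1\ge\frac d{d+1}\Big)^N\,\mathbb E[g_m(U)].$$
For $0<t<1$,
$$\mathbb P(\beta_1\ge1-t)\ge\frac{t^{1-\alpha}}{\Gamma(\alpha)\Gamma(2-\alpha)}=\frac{\alpha\,t^{1-\alpha}}{\Gamma(1+\alpha)\Gamma(2-\alpha)}\ge\alpha\,t^{1-\alpha},$$
because $\Gamma\le1$ on $[1,2]$. Take $t=1/(d+1)$, and sum over $m$ and average as before. $\square$

## B Hardness without increasing failure rate

In this section, we prove Theorem 3.1 (ii) by reduction from the following problem.

**Theorem B.1.** (Feige [8]) *Consider Boolean formulas in conjunctive normal form with $n$ variables and $5n/3$ clauses. Each clause contains three distinct variables, and each variable occurs in five clauses. There exists $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable formulas from those in which every assignment fails at least a fraction $\varepsilon_0$ of the clauses.*

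The law $\mu$ has unbounded support, since $X$ has jumps. Thus $H$ is finite. It is also lower semicontinuous, being nondecreasing and left-continuous. We first extract a binary choice from its non-convexity.

**Lemma B.2.** *Suppose that $H$ is not convex. Then there exist $0\le x_0<x_1$ and $\gamma>0$ with the following property. Put*
$$H_0:=H(x_0)+H(x_1),\qquad x_*:=x_0+\frac{x_1-x_0}4.$$
*For every $\eta>0$ there exists $\sigma\in(0,(x_1-x_0)/4]$ such that*
$$H(x)+H(x')\ge H_0-\eta+\gamma\,\mathbb 1(x\wedge x'\ge x_*)$$
*on the set*
$$F_\sigma:=\{(x,x')\in[0,\infty)^2:\ x\wedge x'\ge x_0-\sigma,\ \ x+x'\ge x_0+x_1-\sigma\}.$$

*Proof.* Take a chord of $H$ which lies strictly below $H$ at some interior point. The set of such points is open, by lower semicontinuity. Let $(x_0,x_1)$ be one of its components. At $x_0$ and $x_1$, the function $H$ is on or below that chord. Hence the chord $\ell$ of $H$ over $[x_0,x_1]$ satisfies $H>\ell$ on $(x_0,x_1)$. Its slope is positive, since $H$ is nondecreasing.

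Truncating both coordinates at $x_1$ maps $F_0$ into itself and does not increase $H(x)+H(x')$. On $F_0\cap[x_0,x_1]^2$,
$$H(x)+H(x')\ge\ell(x)+\ell(x')\ge H_0,$$
with equality throughout only at $(x_0,x_1)$ and $(x_1,x_0)$. The minimum over the compact set $F_0\cap[x_*,x_1]^2$ is attained, so it equals $H_0+\gamma$ for some $\gamma>0$. This proves the inequality on $F_0$ with $\eta=0$.

For $\sigma>0$, truncation at $2x_1$ maps $F_\sigma$ into itself and preserves the indicator. The minima of a lower semicontinuous function over decreasing compact sets converge to its minimum over their intersection. Apply this to $F_\sigma\cap[0,2x_1]^2$ and to $F_\sigma\cap[x_*,2x_1]^2$ as $\sigma\downarrow0$. $\square$

*Proof of Theorem 3.1 (ii).*

*Step 1: constants.* Put $\eta:=\gamma\varepsilon_0/6$, and take $\sigma$ from Lemma B.2. Choose an integer $K\ge2$ such that
$$(K-1)\eta-H_0-2\ln K-20\ge4.\tag{B.1}$$
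Define the levels
$$y_1:=x_0,\qquad y_2:=x_0+x_1,\qquad y_3:=2x_0+x_1.$$
If $x_0=0$, the index $j=1$ is omitted below, so that all levels in use are positive. Choose $c\in\mathbb N$ so large that
$$\epsilon_j:=e^{-j\phi(c)-cy_j}\le K^{-3},\qquad K^{-3}e^{c\sigma}\ge K(H_0+2\gamma).\tag{B.2}$$
Put $M_j:=\lceil K^{-3}/\epsilon_j\rceil$, so that $K^{-3}\le M_j\epsilon_j\le2K^{-3}$. None of these constants depends on the formula.

*Step 2: the portfolio.* Take a formula as in Theorem B.1. Assign $K$ periods of its own to each of the $2n$ literals. We use three kinds of *constraints*:

- each single literal ($j=1$);
- each pair of complementary literals ($j=2$);
- the three literals of each clause ($j=3$).

There are at most $5n$ constraints. For each constraint of size $j$, and each of the $K^j$ ways to choose one period for each of its literals, create $M_j$ names. They have loading $c$ on the chosen periods and $0$ elsewhere. By (2.2), such a name survives with conditional probability
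$$\epsilon_j\,e^{c(y_j-\Sigma)},\tag{B.3}$$
where $\Sigma$ is the sum of the common increments over its periods. Let $\Pi$ be the probability that all these names default.

*Step 3: satisfiable formulas.* Fix a satisfying assignment. With probability $e^{-KnH_0}$, every period of a true literal has increment at least $x_1$, and every period of a false literal has increment at least $x_0$. On this event, $\Sigma\ge y_j$ for every name. The names of one constraint then all default with conditional probability at least
$$(1-\epsilon_j)^{K^jM_j}\ge e^{-2K^jM_j\epsilon_j}\ge e^{-4}.$$
Therefore
$$\ln\Pi\ge-n(KH_0+20).\tag{B.4}$$

*Step 4: formulas far from satisfiable.* Suppose that every assignment fails at least $5\varepsilon_0n/3$ clauses. For a literal $i$, let $z_i$ be the smallest increment among its $K$ periods. Call a constraint of size $j$ *violated* if the sum of its $z_i$ is less than $y_j-\sigma$. Let $v$ be the number of violated constraints.

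Call a variable *spoilt* if one of its constraints of size one or two is violated. There are at most $v$ such variables. For any other variable, the values $z_i$ of its two literals form a point of $F_\sigma$. Call such a variable *ambiguous* if both values are at least $x_*$, and let $t$ be the number of ambiguous variables.

Set a variable to true when its positive literal has $z_i\ge x_*$. A clause whose constraint is not violated contains a literal with
$$z_i\ge\frac{y_3-\sigma}3\ge x_*.$$
That literal is true unless its variable is spoilt or ambiguous. Hence $v+5(v+t)\ge5\varepsilon_0n/3$, and so $t\ge\varepsilon_0n/3-2v$. By Lemma B.2 and $H\ge0$,
$$\sum_iH(z_i)\ge n(H_0-\eta)-H_0v+\gamma t\ge n(H_0+\eta)-(H_0+2\gamma)v.\tag{B.5}$$

For each violated constraint, consider the $M_j$ names loaded on periods at which the minima $z_i$ are attained. By (B.3) and (B.2), they all default with conditional probability at most
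$$\exp\big(-M_j\epsilon_je^{c\sigma}\big)\le\exp\big(-(K-1)(H_0+2\gamma)\big).$$
Multiplying over the violated constraints and using (B.5), we obtain
$$\Pi\le e^{-(K-1)n(H_0+\eta)}\;\mathbb E\Big[\prod_ie^{(K-1)H(z_i)}\Big].$$

The $z_i$ are independent, and $\mathbb P(z_i\ge x)=e^{-KH(x)}$. For $y\ge0$, the set $\{x:KH(x)>y\}$ is an increasing union of half-lines $[x,\infty)$, each of probability less than $e^{-y}$ under the law of $z_i$. Thus $KH(z_i)$ is stochastically dominated by a unit exponential variable, and $\mathbb E[e^{(K-1)H(z_i)}]\le K$. By (B.1),
$$\ln\Pi\le2n\ln K-(K-1)n(H_0+\eta)\le-n(KH_0+20)-4n.\tag{B.6}$$

*Step 5: the tranche.* Add a final period, so that $N=2nK+1$, and one name with loading $c$ on that period only. This name cannot be in default at any earlier date. It defaults independently of the others, with probability $p_*:=1-\mathbb E[e^{-cX_\Delta}]>0$.

Let $d_0$ be the number of names created so far, and put $A':=A/(1-R)\in(0,1)$. Add names with zero loadings to bring the total to
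$$d:=\lceil(d_0-1)/A'\rceil\ge d_0.$$
Then $d_0-1\le dA'<d_0-1+A'$. The tranche therefore suffers no loss unless all $d_0$ risky names default. In that case it loses a fixed amount $\lambda$ with
$$\min\{(1-R-A)/d,\ B-A\}\le\lambda\le1.$$
Consequently $C=e^{-rN\Delta}\lambda\,p_*\,\Pi$. Since $d+N=O(n)$,
$$\ln C=\ln\Pi-2rK\Delta n+O(\ln n).$$

By (B.4) and (B.6), there is a constant $\beta_0$ such that $\ln C\ge-\beta_0n-O(\ln n)$ for satisfiable formulas, and $\ln C\le-(\beta_0+4)n+O(\ln n)$ for the others in Theorem B.1. Fix a rational number $\vartheta$ with $-\ln\vartheta\in(\beta_0+1,\beta_0+3)$. For all large $n$, an approximation of $C$ within the factor $e^n$ distinguishes the two cases by comparison with $\vartheta^n$.

The portfolio is constructed from the formula in polynomial time, and its loadings lie in $\{0,c\}$. Choosing $\varepsilon>0$ so that $\varepsilon(d+N)\le n$ for every formula completes the proof. $\square$

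## References

[1] Applegate, D., Kannan, R. (1991) Sampling and integration of near log-concave functions, *Proceedings of the 23rd ACM Symposium on Theory of Computing*, 156-163.

[2] Barlow, R.E., Proschan, F. (1975) *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, New York.

[3] Bassamboo, A., Jain, S. (2006) Efficient importance sampling for reduced form models in credit risk, *Proceedings of the 2006 Winter Simulation Conference*.

[4] Boucheron, S., Lugosi, G., Massart, P. (2013) *Concentration Inequalities*, Oxford University Press, Oxford.

[5] Deng, S., Giesecke, K., Lai, T.L. (2012) Sequential importance sampling and resampling for dynamic portfolio credit risk, *Operations Research*, **60**, 78-91.

[6] Deo, A., Murthy, K. (2021) Achieving efficiency in black-box simulation of distribution tails with self-structuring importance samplers, arXiv:2102.07060.

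[7] Dyer, M., Frieze, A., Kannan, R. (1991) A random polynomial-time algorithm for approximating the volume of convex bodies, *Journal of the ACM*, **38**, 1-17.

[8] Feige, U. (1998) A threshold of ln n for approximating set cover, *Journal of the ACM*, **45**, 634-652.

[9] Glasserman, P., Kang, W., Shahabuddin, P. (2008) Fast simulation of multifactor portfolio credit risk, *Operations Research*, **56**, 1200-1217.

[10] Glasserman, P., Li, J. (2003) Importance sampling for a mixed Poisson model of portfolio credit risk, *Proceedings of the 2003 Winter Simulation Conference*.

[11] Glasserman, P., Li, J. (2005) Importance sampling for portfolio credit risk, *Management Science*, **51**, 1643-1656.

[12] Joshi, M., Stacey, A. (2006) Intensity gamma, *Risk*, **19**(7), 78-83.

[13] Kang, W., Lee, K. (2006) Optimization problems in the simulation of multifactor portfolio credit risk, *Computational Science and Its Applications (ICCSA 2006)*, Springer.

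[14] Kawai, R. (2008) Adaptive Monte Carlo variance reduction for Lévy processes with two-time-scale stochastic approximation, *Methodology and Computing in Applied Probability*, **10**(2), 199-223.

[15] Lawler, G.F., Sokal, A.D. (1988) Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality, *Transactions of the American Mathematical Society*, **309**, 557-580.

[16] Lovász, L., Simonovits, M. (1993) Random walks in a convex body and an improved volume algorithm, *Random Structures and Algorithms*, **4**, 359-412.

[17] Neal, R.M. (2001) Annealed importance sampling, *Statistics and Computing*, **11**, 125-139.

[18] Prékopa, A. (1973) On logarithmic concave measures and functions, *Acta Scientiarum Mathematicarum*, **34**, 335-343.

[19] Sato, K. (1999) *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press, Cambridge.

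[20] Savits, T.H. (1985) A multivariate IFR class, *Journal of Applied Probability*, **22**, 197-204.

[21] Sontag, D., Roy, D.M. (2011) Complexity of inference in latent Dirichlet allocation, *Advances in Neural Information Processing Systems*, **24**.
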